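# Minimax identification and estimation for binary varying coefficient partially linear models with Gaussian covariates and many effects of order one

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structure identification for the *generalized varying coefficient partially linear model* (GVCPLM) has been studied under conditions that keep the linear predictor bounded. These conditions exclude binary regressions in which a fixed fraction of $p\to\infty$ covariates have effects of order one. We find the minimax rates in that setting, up to logarithmic factors, for the logit and probit links. The covariates are centered Gaussian, are independent of the index, and have an unknown well-conditioned covariance. At most $d\le p/4$ coefficients vary, with Hölder smoothness $r>1/2$, and more than $d$ are constants bounded away from zero. The index has a density bounded below (uniform if $r<1$), and $p$ grows like a power of $n$ less than one. The smallest variation that allows exact identification of the structure is $N^{-2r/(4r+1)}$, where
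$$N=\min\{n/\sqrt p,\ n^2/p^2,\ (n/\sqrt{pd})^{(2r+1)/(r+1)}\}.$$
Above this level we also find the minimax rate for the constant coefficients. For bounded $d$, their consistent estimation stops at $p=n^{4/5}$, although the structure remains identifiable. For $d=\lfloor p/4\rfloor$ it stops at $p=n^{4r/(5r+1)}$. In part of the range the logit and probit links have different minimax exponents.

**Keywords:** Complete separation, Logistic regression, Minimax rate, Probit regression, Structure identification.

**Mathematics Subject Classification (2010):** 62G08, 62G10, 62C20, 62J12.

## 1. Introduction

A semiparametric regression model requires a decision about which effects are to be modelled nonparametrically. In the GVCPLM, a response $Y$, covariates $\mathbf X=(X_1,\dots,X_p)^\top$ and an index $T\in[0,1]$ satisfy
$$g\big(E(Y\mid\mathbf X,T)\big)=\mathbf X^\top\phi(T),\qquad \phi_j(t)=\beta_j+\gamma_j(t),\qquad\beta_j=\int_0^1\phi_j, \tag{1.1}$$
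for a known link $g$. One wants to identify the set $S_2=\{j:\gamma_j\ne0\}$ of varying coefficients, and then to estimate the others as accurately as if $S_2$ were known.

Identification has been approached by testing (Cai, Fan and Li 2000[4]), by cross-validation (Xia, Zhang and Tong 2004[23]) and by penalization (Hu and Xia 2012[11]; Wang and Song 2013[21]; Lu et al. 2026[17]). Klopp and Pensky (2015)[14] gave minimax estimation rates for the identity link. Our starting point is Wang, Wang and Amin (2018)[22], who proved selection consistency of the group SCAD for a general link when $p^2/n\to0$.

Condition (A4) of [22] keeps the curvature of the quasi-likelihood away from zero. For logistic regression this means a bounded linear predictor, so almost all effects must vanish as $p$ grows. The logistic experiment in [22] is of another kind. It has standard normal covariates and constant coefficients $2,1,-2,-1$. If covariates with such effects continue to be added, the linear predictor has size $\sqrt p$ and most responses are nearly deterministic. Even with constant coefficients, the maximum likelihood estimator exists only when $n$ is at least of order $p|\beta|$ (Candès and Sur 2020[5]; Chardon, Lerasle and Mourtada 2024[6]). The data are therefore completely separated beyond $p\approx n^{2/3}$.

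We solve the identification and estimation problems in this regime, up to logarithmic factors. The assumptions are those of the abstract, stated precisely as (A1)–(A4) in Section 2.3. Let $d$ bound the number of varying coefficients and let $r$ be their smoothness. Define
$$N=\min\Big\{\frac n{\sqrt p},\ \frac{n^2}{p^2},\ \Big(\frac n{\sqrt{pd}}\Big)^{\frac{2r+1}{r+1}}\Big\},\qquad \sigma=\frac n{N\sqrt p},\qquad Q=d^{\frac{2r+1}{4r+1}}N^{-\frac{4r}{4r+1}}, \tag{1.2}$$
where the last term of the minimum is omitted if $d=0$. Theorem 2.4 shows that the critical size of $\min_{j\in S_2}\|\gamma_j\|_2$ is $N^{-2r/(4r+1)}$. Above that size, Theorem 2.5 shows that the minimax rate for the constant coefficients, whether or not $S_2$ is known, is
$$R=\begin{cases}\sigma N^{-1/2}+Q&\text{(probit)},\\ \sigma N^{-1/2}+\min\{Q,\ \sigma^3N^{-1/2}\}&\text{(logit)}.\end{cases} \tag{1.3}$$
When $R$ grows like a power of $n$, no estimator is uniformly consistent. In particular, allowing too many coefficients to vary, which is the concern that motivates [22], can cost consistency itself.

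The closest results concern models whose coefficients are all constant. Hsu and Mazumdar (2024)[10] found the sample complexity of estimating the direction $\beta/|\beta|$ at every signal strength. Kuchelmeister and van de Geer (2024)[15] and [6] gave finite sample bounds for logistic fitting with strong signals, including bounds for the length of $\beta$ when the data are not separated. To our knowledge, the rate for the coefficients themselves beyond separation is new even for $d=0$.

Our proofs use several earlier ideas. The moment identity is due to Brillinger (1983)[3], and Chen, Liu and Mukherjee (2024)[7] combined it with quadratic statistics for bounded signals. Our iteration is a version of binary iterative hard thresholding (Jacques et al. 2013[13]; Matsumoto and Mazumdar 2024[18]). The median of ratios is familiar from work on invalid instruments (Han 2008[9]). Moments of a latent error are recovered as in Lewbel (1997)[16]. Quadratic functionals and tests follow Bickel and Ritov (1988)[2] and Ingster and Suslina (2003)[12]. In linear regression, dense coefficients are known to imitate noise (Verzelen and Gassiat 2018[20]). Our lower bounds apply that observation to the few data points near the decision boundary.

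Section 2 describes the method and proves the results. Section 3 evaluates the rates in three examples, and Section 4 concludes.

## 2. Identification for the GVCPLM via Sign Residuals

We observe $n$ independent copies of $(\mathbf X,T,Y)$ and code the response as $\pm1$. Then
$$Y=\operatorname{sign}\big(\mathbf X^\top\phi(T)+\varepsilon\big),$$
where $\varepsilon$ is independent of $(\mathbf X,T)$ and is standard logistic or standard normal. We describe the method for uniform $T$. The general case is reduced to this one in Section 2.3.

### 2.1. Spline Approximation

Let $\mathcal H(r,L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by $L$, with the last one Hölder continuous of exponent $r-\lceil r\rceil+1$ and constant $L$. We call the best constant in this last requirement the Hölder seminorm.

Let $\mathcal P_k$ be the space of discontinuous splines of degree less than $r$ on $k$ equal cells. Let $\{v_a\}$ be its local Legendre orthonormal basis and $\Pi_k$ the orthogonal projection onto it. For $v\in\mathcal P_k$ and bounded $f$,
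$$\|v\|_\infty\le C\sqrt k\|v\|_2,\qquad\|\Pi_kf\|_\infty\le C\|f\|_\infty,\qquad\|f-\Pi_kf\|_\infty\le CL_fk^{-r}, \tag{2.1}$$
where $L_f$ bounds the Hölder seminorm of $f$ on each cell. The last inequality also holds for vector-valued $f$ in the Euclidean norm $|\cdot|$, with the same $C$. We write $\lfloor y\rfloor_2$ for the largest power of two not exceeding $\max(y,1)$. All values of $k$ have this form, so the spaces are nested.

Put $\ell=\log n$. The notations $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le\ell^Cb$ for large $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/n$. Statements are uniform over the model, and constants depend only on the fixed quantities $r,L,a_0$ of Section 2.3.

### 2.2. Approach

Let $\mathbf X\sim N(0,\Sigma)$, and write $\langle u,v\rangle_\Sigma=u^\top\Sigma v$, with norm $|u|_\Sigma$. Define
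$$x(t)=\frac{\sqrt p}{|\phi(t)|_\Sigma},\qquad\chi(x)=x\,Ee^{-x^2\varepsilon^2/(2p)},\qquad h(t)=\chi(x(t)),$$
$$\bar h=\int h,\qquad h_0=h/\bar h,\qquad\psi=\bar h\phi,\qquad\mu=h\phi=h_0\psi .$$
With $c_p=\sqrt{\pi p/2}$, Gaussian integration by parts gives
$$c_pE(\mathbf XY\mid T)=\Sigma\mu(T). \tag{2.2}$$
We first estimate $\psi$, which has the same structure as $\phi$. The scale $\bar h$ is estimated in the proof of Theorem 2.5.

Split the sample into batches of size $n_0=\lfloor n/\ell^2\rfloor$. Each operation below uses new batches, and $O(\ell)$ batches are needed in all.

*Pseudo-responses.* Given a pilot estimate $\hat\psi$, put
$$D=Y-\operatorname{sign}\big(\mathbf X^\top\hat\psi(T)\big),\qquad w=\sqrt p/|\hat\psi|_\Sigma,\qquad\nu=\mu-w\hat\psi .$$
The calculation leading to (2.2) also gives
$$c_pE(\mathbf XD\mid T)=\Sigma\nu(T). \tag{2.3}$$
From one batch compute $\hat\Sigma=n_0^{-1}\sum_i\mathbf X_i\mathbf X_i^\top$, $\hat\Omega=(1-p/n_0)\hat\Sigma^{-1}$ and $\hat w=\sqrt p/|\hat\psi|_{\hat\Sigma}$. On another batch form
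$$Z=\hat w(T)\hat\psi(T)+c_p\hat\Omega\mathbf XD,\qquad Z_j[v]=n_0^{-1}\sum_iv(T_i)Z_{ij}.$$
The vector $Z$ is nearly unbiased for $\mu(T)$, and an accurate pilot reduces its variance because $D$ is then rarely nonzero. At the start we have no pilot, and we set $D=Y$ and $w\hat\psi=\hat w\hat\psi=0$.

*Update.* Suppose that the pilot has accuracy $s$. Put $N_s=n/(s\sqrt p)$, $\delta_s=N_s^{-r/(2r+1)}$ and $k=\lfloor N_s^{1/(2r+1)}\rfloor_2$. Let $c_h=L^{-3/2}/2$.

1. Compute $\hat b_j=Z_j[1]$ and $\hat\mu_j=\sum_aZ_j[v_a]v_a\in\mathcal P_k$. Let $J=\{j:|\hat b_j|\ge c_h/2\}$.
2. Let $\hat h_0(t)$ be a median of $\{\hat\mu_j(t)/\hat b_j:j\in J\}$, and put $\tilde\psi_j=\Pi_k(\hat\mu_j/\hat h_0)$.
3. Set the new $\hat\psi_j$ equal to $\hat b_j$ if $\|\tilde\psi_j-\hat b_j\|_\infty\le\ell^{C_1}\delta_s$, and to $\tilde\psi_j$ otherwise.

Begin with $s=\sqrt p$ and perform $\lceil\ell\rceil$ updates, replacing $s$ by $\ell^{C_2}\sqrt{\sigma s}$ after each one.

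*Identification.* Keep $\hat\psi$, $\hat b_j$ and $J$ from the last update, and let $K=\lfloor N^{2/(4r+1)}\rfloor_2$. For $i\in J$ and $j\le p$, compute two independent copies $A_{ji},A'_{ji}$ of the vector
$$\big(\hat b_iZ_j[v_a]-\hat b_jZ_i[v_a]\big)_a,$$
where $v_a$ runs through the basis of $\mathcal P_K$. Put $j$ in $\hat S_2$ if $A_{ji}^\top A'_{ji}>\ell^{C_3}\sqrt K/N$ for more than half of the indices $i\in J$. The constants $C_1,C_2,C_3$ are chosen large enough, in this order.

### 2.3. Asymptotic Results

Fix $r>1/2$, $L\ge2$ and $0<a_0<1/2$. We use the following conditions.

- **(A1)** $\mathbf X\sim N(0,\Sigma)$ is independent of $T$, and the eigenvalues of the unknown matrix $\Sigma$ lie in $[1/L,L]$. If $r\ge1$, then $T$ has an unknown density bounded below by $1/L$ on $[0,1]$. If $r<1$, then $T$ is uniform.
- **(A2)** Every $\phi_j$ belongs to $\mathcal H(r,L)$.
- **(A3)** At most $d$ coefficients vary. At least $\max(d+1,p/L)$ coefficients are constants of absolute value at least one.
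- **(A4)** $n^{a_0}\le p\le n^{1-a_0}$ and $0\le d\le p/4$.

We call the constants in (A3) *anchors*. Their positions are unknown. The procedures may use $r,L,a_0,d$ and the link. Let $\mathcal M(\rho)$ be the set of distributions that satisfy (A1)–(A3) and have $\|\gamma_j\|_2\ge\rho$ for all $j\in S_2$.

Put $M=N\sigma^2=n\sigma/\sqrt p$. Rearranging (1.2) gives
$$\sigma^2=\max\{1,\ p/N,\ dN^{-2r/(2r+1)}\}, \tag{2.4}$$
$$N\ge n/p,\qquad\max(p,N)\le M\le n,\qquad\sigma^2/p\le\max(p^{-1},N^{-1/2}). \tag{2.5}$$
Equation (2.4) explains the three regimes. The uncertainty $\sigma^2$ in the latent response comes from the noise, from the constant coefficients or from the varying coefficients. About $M$ observations lie within $\sigma$ of the decision boundary. Each supplies information of order $\sigma^{-2}$ about a coefficient, for a total of $N$.

By (A1)–(A3), $x(t)\in[L^{-3/2},L]$. As $p\to\infty$, the function $\chi$ converges to the identity on compact intervals, together with all its derivatives. Hence $h\ge c_h$ for large $n$, and $x,h,\mu_j,\psi_j$ belong to $\mathcal H(r,C)$.

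For upper bounds we may assume that $T$ is uniform. To see this, let $r\ge1$, divide $[0,1]$ into $\lfloor n/\ell^2\rfloor$ equal cells, and draw $\lfloor n/(4L)\rfloor$ independent uniform points. With probability tending to one, each point can be matched to a different observation in its cell. Use the point as the index of that observation. For both links, the Kullback–Leibler divergence between responses with predictors $\eta,\eta'$ is at most $C(\eta-\eta')^2$. The total divergence caused by the replacement is therefore $O(nd\ell^4/n^2)=o(1)$. The smaller sample changes (1.2) only by constant factors.

Call $\hat\psi$ an *$s$-pilot* if its coordinates lie in $\mathcal P_k$ for some $k\le n$, and
$$\max_j\|\hat\psi_j-\psi_j\|_\infty\le1,\qquad\sup_t|\hat\psi(t)-\psi(t)|\le s.$$

**2.1. Lemma.** *Assume (A1)–(A4), with $T$ uniform. Let $\hat\psi$ be a fixed $s$-pilot with $1\le s\le\sqrt p/\ell$, or use the starting convention with $s=\sqrt p$. Then $\sup_t|\nu(t)|\le Cs$, and for every fixed $u\in\mathbb R^p$,*
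$$E\{(u^\top\mathbf X)^2D^2\mid T\}\lesssim|u|^2s/\sqrt p. \tag{2.6}$$
*For each $j$ and each fixed function $v$ with $\|v\|_2\le1$ and $\|v\|_\infty^2\lesssim N_s$, w.o.p.,*
$$\Big|Z_j[v]-\int v\mu_j\Big|\lesssim N_s^{-1/2}. \tag{2.7}$$

*Proof.* The first two claims are immediate under the starting convention. Otherwise, $\mu$ differs from $\sqrt p\,\psi/|\psi|_\Sigma$ by $O(p^{-1/2})$, and the latter differs from $w\hat\psi$ by $O(s)$. This bounds $\nu$.

Since $Y=\operatorname{sign}(\mathbf X^\top\psi+\bar h\varepsilon)$, the event $D\ne0$ implies
$$|\mathbf X^\top\hat\psi|\le|\mathbf X^\top(\hat\psi-\psi)|+\bar h|\varepsilon|.$$
The right side is at most $\ell^3s$ w.o.p. Given $T$, the variable $\mathbf X^\top\hat\psi$ is normal with standard deviation of order $\sqrt p$. Thus $\Pr(D\ne0\mid T)\lesssim s/\sqrt p$. Truncating $u^\top\mathbf X$ at $\ell|u|$ gives (2.6).

For a fixed subspace $\mathcal E$ of dimension $q$ with basis matrix $F$, define
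$$\Omega_{\mathcal E}=F(F^\top\Sigma F)^{-1}F^\top,\qquad\hat\Omega_{\mathcal E}=(1-q/n_0)F(F^\top\hat\Sigma F)^{-1}F^\top .$$
For fixed $u$ with $F^\top u\neq0$, the ratio $u^\top\Omega_{\mathcal E}u/u^\top\hat\Omega_{\mathcal E}u$ has the law $\chi^2_{n_0-q+1}/(n_0-q)$ (Muirhead 1982[19], Theorem 3.2.12). Also $|u|^2_{\hat\Sigma}/|u|_\Sigma^2$ has the law $\chi^2_{n_0}/n_0$. Consequently, w.o.p.,
$$u^\top\hat\Omega_{\mathcal E}u=\{1+\tilde O(n^{-1/2})\}u^\top\Omega_{\mathcal E}u,\qquad|u|_{\hat\Sigma}=\{1+\tilde O(n^{-1/2})\}|u|_\Sigma. \tag{2.8}$$
The eigenvalues of $\hat\Sigma$ are bounded above and below w.o.p., because $p/n_0\to0$.

Apply (2.8) with $\mathcal E=\mathbb R^p$, and use polarization. This gives $\hat w/w=1+\tilde O(n^{-1/2})$ and $(\hat\Omega\Sigma\nu)_j=\nu_j+\tilde O(sn^{-1/2})$. Both statements hold uniformly in $t$, since the functions involved are piecewise Hölder with constants polynomial in $n$, so that a grid of polynomial size suffices. By (2.3), given $\hat\Sigma$,
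$$\sup_t|E(Z_j\mid T=t)-\mu_j(t)|\lesssim sn^{-1/2}\le N_s^{-1/2}.$$
By (2.6), $E(Z_j^2\mid T)\lesssim s\sqrt p$. Also $|Z_j|\lesssim\sqrt p$ w.o.p. After truncation at this level, Bernstein's inequality bounds the fluctuation of $Z_j[v]$ by $\tilde O(N_s^{-1/2}+\sqrt{pN_s}/n)$. The second term equals $N_s^{-1/2}/s$, which proves (2.7). □

**2.2. Lemma.** *Assume (A1)–(A4), with $T$ uniform. W.o.p. the last update has the following properties.*

- *(i) The set $J$ contains all anchors. More than half of its members have constant coefficients, and these satisfy $|\beta_i|\ge c$.*
- *(ii) For all $j$, $|\hat b_j-\int\mu_j|\lesssim N^{-1/2}$ and $\|\hat\psi_j-\psi_j\|_\infty\lesssim N^{-r/(2r+1)}$.*
- *(iii) For $j\notin S_2$, the function $\hat\psi_j$ is constant and $|\hat\psi_j-\psi_j|\lesssim N^{-1/2}$.*
- *(iv) $\sup_t|\hat\psi(t)-\psi(t)|\lesssim\sigma$.*

*Proof.* Consider an update whose input satisfies Lemma 2.1 with $s\ge\sigma$. By (2.1) and (2.7), w.o.p. for all $j$,
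$$\Big|\hat b_j-\int\mu_j\Big|\lesssim N_s^{-1/2},\qquad\|\hat\mu_j-\mu_j\|_\infty\lesssim\sqrt{k/N_s}+k^{-r}\lesssim\delta_s.$$
These errors decay polynomially, since $N_s\ge n/p$. For a constant coefficient, $\int\mu_j=\bar h\beta_j=\psi_j$. Together with (A3), this proves (i).

Every constant coefficient with $j\in J$ satisfies $\|\hat\mu_j/\hat b_j-h_0\|_\infty\lesssim\delta_s$. These indices form a majority, so the same bound holds for the median $\hat h_0$. As $\mu_j/h_0=\psi_j$, we obtain $\|\tilde\psi_j-\psi_j\|_\infty\lesssim\delta_s$.

For large $C_1$, step 3 therefore assigns $\hat b_j$ to every constant coefficient, and it leaves every coordinate with error $\tilde O(\delta_s)$. Since $N_s=N\sigma/s$, equation (2.4) shows that the new pilot satisfies
$$\sup_t|\hat\psi-\psi|^2\lesssim\frac p{N_s}+d\delta_s^2\le\frac s\sigma\Big(\frac pN+dN^{-2r/(2r+1)}\Big)\le2\sigma s.$$
The hidden power of $\ell$ does not depend on $s$. For large $C_2$, the output is thus an $\ell^{C_2}\sqrt{\sigma s}$-pilot.

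By (2.5), $\sigma/\sqrt p$ decays polynomially. The successive values of $s$ therefore decrease towards $\ell^{2C_2}\sigma$, and all but the first are below $\sqrt p/\ell$. Each update halves $\log\{s/(\ell^{2C_2}\sigma)\}$. Hence $s\lesssim\sigma$ at the last update, and (ii)–(iv) follow. □

All our lower bounds use the following prior. Take $\Sigma=I$, $T$ uniform and $\Lambda=\ell^{10}$. Choose disjoint index sets $\mathcal A,\mathcal C,\mathcal S$ of sizes $\lceil p/2\rceil,\lfloor p/8\rfloor,d$. Let $\mathcal S'$ be either $\mathcal S$ or $\mathcal S$ with one element removed.

Fix a smooth function $\omega$ that equals one on $[-1/4,1/4]$, vanishes outside $[-3/4,3/4]$, and satisfies $\sum_{l\in\mathbb Z}\omega(t-l)^2=1$. With $k_0=\lfloor N^{1/(2r+1)}\rfloor_2$ and independent standard normal variables $\zeta_j,\zeta_{jl}$, put
$$\vartheta_j=s_1\zeta_j\quad(j\in\mathcal C),\qquad\vartheta_j(t)=s_2\sum_l\zeta_{jl}\,\omega(k_0t-l)\quad(j\in\mathcal S'),$$
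where $s_1=N^{-1/2}/\Lambda$ and $s_2=N^{-r/(2r+1)}/\Lambda$. The other coordinates of $\vartheta$ are zero.

With probability tending to one, all $\vartheta_j$ lie in $\mathcal H(r,o(1))$. For $j\in\mathcal S'$, the function $\vartheta_j$ takes independent values $s_2\zeta_{jl}$ on $k_0-1$ intervals of length $1/(2k_0)$. Chi-square concentration then gives, w.o.p.,
$$\Big\|\vartheta_j-\int\vartheta_j\Big\|_2\ge s_2/2\qquad(j\in\mathcal S'). \tag{2.9}$$
This exceeds $N^{-2r/(4r+1)}$ by a power of $n$.

Finally, put
$$W_i=\sum_{j\in\mathcal A}X_{ij},\qquad I=\{i:|W_i|\le\ell^3\max(1,\sigma/\Lambda)\}.$$
Let $\sigma_0=\sigma/(6\Lambda)$ if $\sigma>\Lambda^2$, and $\sigma_0=0$ otherwise.

**2.3. Lemma.** *Assume (A4). Let $\phi=\tau(\mathbf 1_{\mathcal A}+\vartheta+\vartheta')$, where $\tau\in[1,2]$. Suppose that the random function $\vartheta'$ is independent of $\vartheta$ and of the design, and that $\max_i|\mathbf X_i^\top\vartheta'(T_i)|\le\ell^2$ with probability tending to one.*

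*Up to total variation $o(1)$, the data can be generated from the design and from*
$$y_i=\mathbf X_i^\top\vartheta'(T_i)+(\sigma_0^2+\lambda_i^2/\tau^2)^{1/2}G_i,\qquad i\in I, \tag{2.10}$$
*by a randomization that depends on neither $\tau$ nor the law of $\vartheta'$. The $G_i$ are independent standard normal variables. The $\lambda_i\in[1/\ell,\ell]$ are independent and identically distributed, and equal one for the probit link. Moreover, $\sigma^2\lesssim\sigma_0^2+\lambda_i^2/\tau^2$, and $|I|\lesssim M$ w.o.p.*

*Proof.* A standard logistic variable has the law of $\lambda G$, where $\lambda/2$ has the Kolmogorov distribution and is independent of $G$ (Andrews and Mallows 1974[1]). Both $\Pr(\lambda>\ell)$ and $\Pr(\lambda<1/\ell)$ are at most $e^{-c\ell^2}$. We may therefore condition every $\lambda_i$ to lie in $[1/\ell,\ell]$. The response is
$$Y_i=\operatorname{sign}\{W_i+\mathbf X_i^\top\vartheta(T_i)+\mathbf X_i^\top\vartheta'(T_i)+\lambda_iG_i/\tau\}.$$
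By (2.4), $\max_i|\mathbf X_i^\top\vartheta(T_i)|\le C\ell^2\sigma/\Lambda$ w.o.p. Hence, with probability tending to one, $Y_i=\operatorname{sign}W_i$ for all $i\notin I$. The bound on $|I|$ is a binomial tail bound, and the variance bound follows from the definition of $\sigma_0$.

Given the design, $(\mathbf X_i^\top\vartheta(T_i))_{i\in I}$ is centered normal with a known covariance $\Gamma$. It suffices to prove that $\Gamma-\sigma_0^2I$ is positive semidefinite w.o.p. The randomization then adds to $(y_i)$ an independent normal vector with this covariance, adds $W_i$, and takes signs.

There is nothing to prove if $\sigma_0=0$. Otherwise $\sigma>\Lambda^2$, and (2.4) leaves two cases.

Suppose that $\sigma^2=dN^{-2r/(2r+1)}$. Then $d\ge\Lambda^4$ and $M\le2dk_0$. Put $q=|\mathcal S'|$ and $U_i=(X_{ij})_{j\in\mathcal S'}$. For each $l$, the number of $i\in I$ with $\omega(k_0T_i-l)\ne0$ has mean at most $C\ell^3d/\Lambda$, so it is at most $q/16$ w.o.p.

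The $U_i$ are independent of $(W_i,T_i)$. A standard Gaussian matrix with $q$ rows and at most $q/16$ columns has smallest singular value at least $\sqrt q/2$, except with probability $e^{-q/32}$ (Davidson and Szarek 2001[8], Theorem II.13). Thus, w.o.p., for all $z\in\mathbb R^I$,
$$z^\top\Gamma z\ge s_2^2\sum_l\Big|\sum_{i\in I}z_i\,\omega(k_0T_i-l)U_i\Big|^2\ge\frac{s_2^2q}4|z|^2\ge\sigma_0^2|z|^2 .$$

Suppose instead that $\sigma^2=p/N$. Then $M=p$, so $|I|\le|\mathcal C|/16$ w.o.p. The same singular value bound, applied to the covariates in $\mathcal C$, gives $z^\top\Gamma z\ge s_1^2|\mathcal C||z|^2/4\ge\sigma_0^2|z|^2$. □

**2.4. Theorem.** *(Identification). Assume (A1)–(A4), with the logit or probit link. There is a constant $C_*$ for which the following statements hold.*

- *(i) If $\rho_n=\ell^{C_*}N^{-2r/(4r+1)}$, then $\sup_{\mathcal M(\rho_n)}\Pr(\hat S_2\ne S_2)\to0$.*
- *(ii) If $d\ge1$ and $\rho_n'=\ell^{-C_*}N^{-2r/(4r+1)}$, then every selector $\tilde S$ satisfies*
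$$\liminf_n\ \sup_{\mathcal M(\rho'_n)}\Pr(\tilde S\ne S_2)\ge1/2 .$$

*Proof.* (i) Condition on the event of Lemma 2.2. Let $i\in J$ have a constant coefficient, and put $f=\hat b_i\mu_j-\hat b_j\mu_i$. Then $f\in\mathcal H(r,C)$ and, uniformly in $t$,
$$f=\beta_ih\Big(\bar h\phi_j-\int\mu_j\Big)+\tilde O(N^{-1/2}).$$
The first term vanishes if $j\notin S_2$. Otherwise its $L^2$ norm is at least $c\|\gamma_j\|_2$. Let $\theta$ be the coefficient vector of $\Pi_Kf$. It follows that $|\theta|\lesssim N^{-1/2}$ for $j\notin S_2$, whereas
$$|\theta|\ge c\rho_n-CK^{-r}-\tilde O(N^{-1/2})\qquad(j\in S_2).$$

By (2.1) and (2.7), $|u^\top(A_{ji}-\theta)|\lesssim|u|N^{-1/2}$ w.o.p. for each fixed $u$. The same holds for $A'_{ji}$, and so $|A'_{ji}-\theta|\lesssim\sqrt{K/N}$. Use these bounds with $u=\theta$ and, conditionally on $A'_{ji}$, with $u=A'_{ji}-\theta$. This gives
$$\big|A_{ji}^\top A'_{ji}-|\theta|^2\big|\lesssim|\theta|N^{-1/2}+\sqrt K/N. \tag{2.11}$$
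Both $\sqrt K/N$ and $K^{-2r}$ are of order $N^{-4r/(4r+1)}$. Choose $C_3$, and then $C_*$, large enough. Then w.o.p. every constant index in $J$ votes correctly on every $j$. These indices form a majority of $J$.

(ii) Suppose that $1\in\mathcal S$, and take $\mathcal S'=\mathcal S\setminus\{1\}$ and $\tau=1$. Compare $\vartheta'=0$ with the perturbation whose only nonzero coordinate is
$$\vartheta_1'(t)=\rho_n'\sum_{l=0}^{K-1}\epsilon_l\,\omega_0(Kt-l).$$
Here the $\epsilon_l$ are independent random signs. The function $\omega_0$ is smooth and supported in $(0,1)$, with integral zero and $L^2$ norm one. By (2.9), both priors lie in $\mathcal M(\rho_n')$ with probability tending to one. They disagree on whether $1\in S_2$.

Condition on the design and the $\lambda_i$ in (2.10). The chi-square divergence of the second law from the first is $\prod_l\cosh(a_l)-1$, where, w.o.p.,
$$a_l=\rho_n'^{\,2}\sum_{i\in I}\frac{X_{i1}^2\,\omega_0(KT_i-l)^2}{\sigma_0^2+\lambda_i^2}\lesssim\frac{\rho_n'^{\,2}M}{K\sigma^2}=\frac{\rho_n'^{\,2}N}K.$$
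Hence $\sum_la_l^2\lesssim\rho_n'^{\,4}N^2/K$, and $\sum_la_l^2\to0$ for large $C_*$. By Lemma 2.3, the two mixture laws of the data have total variation distance $o(1)$. The two error probabilities of any selector therefore sum to at least $1-o(1)$. □

Since $N\ge n/p$, the identifiable variation decays like a power of $n$ throughout (A4), including the range of complete separation. The selector never estimates the scale $\bar h$. The next theorem determines the cost of estimating it.

**2.5. Theorem.** *(Estimation). Assume (A1)–(A4), with the logit or probit link. Let $\rho_n$ be as in Theorem 2.4(i), and let $R$ be given by (1.3). There is a constant $C$ for which the following statements hold.*

- *(i) There is an estimator $\hat\phi$, which does not use $S_2$, such that with probability tending to one uniformly over $\mathcal M(\rho_n)$,*
$$\max_{j\notin S_2}\|\hat\phi_j-\beta_j\|_\infty\le\ell^CR,\qquad\max_{j\in S_2}\|\hat\phi_j-\phi_j\|_\infty\le\ell^C\big(R+N^{-r/(2r+1)}\big).$$
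- *(ii) For each $j$, every estimator $\tilde\beta_j$, even one that is given $S_2$, satisfies*
$$\liminf_n\ \sup_{\mathcal M(\rho_n):\ j\notin S_2}\Pr\Big(|\tilde\beta_j-\beta_j|\ge\tfrac12\min\{1,\ell^{-C}R\}\Big)\ge\frac12 .$$

*Proof of (i).* If $R\ge1$, the zero estimator suffices. Assume that $R<1$, so that $\sigma^2<N$. Condition on the event of Lemma 2.2 and on $\hat S_2=S_2$. It is enough to estimate $\bar h$ with error $\tilde O(R)$ and to divide $\hat\psi$ by the estimate. Below, $k$ is the resolution of the last update, so $k\le N^{1/(2r+1)}\lesssim k$.

*Step 1: reduction to two functionals.* Put
$$H_2(x)=p\{1-\chi(x)^2/x^2\},\qquad H_4(x)=x^4,\qquad I_q=\int H_q(x(t))\,dt\quad(q=2,4).$$
As $p\to\infty$, the function $H_2$ converges to $x^2E\varepsilon^2$ on compact intervals, with all derivatives. Thus, on any fixed compact subinterval of $(0,\infty)$, the function $F_q=H_q\circ\chi^{-1}$ has bounded derivatives and $F_q'\ge c$. Also $I_q=\int F_q(\bar hh_0)$.

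Choose $i\in J\setminus\hat S_2$. Recompute $\hat\mu_i\in\mathcal P_k$ from new batches, and put $\tilde h_0=\hat\mu_i/\hat b_i$. Then $\|\tilde h_0-h_0\|_\infty^2\lesssim N^{-2r/(2r+1)}\le N^{-1/2}$. For a fixed $f\in\mathcal H(r,C)$,
$$\int f(\hat\mu_i-\mu_i)=\Big(Z_i[\Pi_kf]-\int\mu_i\Pi_kf\Big)-\int(f-\Pi_kf)(\mu_i-\Pi_k\mu_i)=\tilde O(N^{-1/2}).$$
Taking $f=F_q'(h)$ in a Taylor expansion gives $\int F_q(\bar h\tilde h_0)=I_q+\tilde O(N^{-1/2})$.

Given an estimate $\hat I_q$, minimize $|\int F_q(z\tilde h_0)-\hat I_q|$ over $z\in[c_h,L]$. Since $F_q'\ge c$, the minimizer estimates $\bar h$ with error $\tilde O(|\hat I_q-I_q|+N^{-1/2})$.

*Step 2: moments near the boundary.* Let $\alpha(t)$ be the angle between $\psi(t)$ and $\hat\psi(t)$ for $\langle\cdot,\cdot\rangle_\Sigma$. Lemma 2.2 gives
$$\tan^2\alpha\lesssim N^{-1/2},\qquad p\tan^2\alpha\lesssim\sigma^2. \tag{2.12}$$
Given $T$, the variable $V=w\mathbf X^\top\hat\psi$ has the $N(0,p)$ density, which we denote by $f_p$. Regressing $\mathbf X^\top\phi$ on $V$ shows that
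$$Y=\operatorname{sign}(V+\xi),\qquad\xi=\frac x{\cos\alpha}\,\varepsilon+\sqrt p\,\tan\alpha\;G,$$
where $V$, $\varepsilon$ and the standard normal variable $G$ are conditionally independent. Put $m_q(t)=E(\xi^q\mid T=t)$ for $q=2,4$. The residual $D$ is nonzero when $V$ lies between $0$ and $-\xi$. Integration over $V$ therefore gives
$$m_q=E\Big\{-\frac q2\,\frac{DV^{q-1}}{f_p(V)}\;\Big|\;T\Big\},\qquad q=2,4. \tag{2.13}$$
By (2.3) and $|w\hat\psi|_\Sigma^2=p$, we also have
$$m_0:=E\Big\{-\frac{DV}{f_p(0)}\;\Big|\;T\Big\}=-2\langle w\hat\psi,\nu\rangle_\Sigma=H_2(x)+|\nu|_\Sigma^2 . \tag{2.14}$$

Define $B_2,B_4,B_0$ from the nonnegative variables inside these expectations as follows. Replace $V$ by $\hat V=\hat w\mathbf X^\top\hat\psi$, and multiply by $\mathbf 1\{|\hat V|\le\ell^{C'}\sigma\}$. For large $C'$, truncation changes the means by less than every power of $1/n$, by the tails of $\xi$. On the remaining range $V^2/p=o(1)$, so (2.8) shows that the replacement changes each variable by a factor $1+\tilde O(n^{-1/2})$.

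For $q=2,4$ we have $|B_q|\lesssim\sigma^{q-1}\sqrt p$ and $\Pr(B_q\ne0\mid T)\lesssim\sigma/\sqrt p$. Define $B_q[v]$ in the same way as $Z_j[v]$. Bernstein's inequality and $M\le n$ give, w.o.p.,
$$\Big|B_q[v]-\int vm_q\Big|\lesssim\sigma^qM^{-1/2}\qquad\text{if }\|v\|_2\le1,\ \|v\|_\infty^2\le CM . \tag{2.15}$$
Since $0\le B_0\le B_2$, the pair $B_0,m_0$ satisfies the same bound as $B_2,m_2$.

We also need a smoothness property. On each of the $k$ cells, compare $\hat\psi_j$ with a Taylor polynomial of $\psi_j$. Their difference is a polynomial of size $\tilde O(k^{-r})$ and degree less than $r$. Hence all derivatives of $\hat\psi_j$ are $\tilde O(1)$ on the cell.

The curve $(\psi,\hat\psi)/\sqrt p$ has at most $2d$ nonconstant coordinates. On each cell, its derivatives of orders $1,\dots,\lceil r\rceil-1$ and its Hölder seminorm are therefore $\tilde O(\sqrt{d/p})$. The chain rule gives the following statement.

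(S) If a map $F$ has derivatives bounded independently of the dimension near this curve, then $\sqrt p\,F(\psi/\sqrt p,\hat\psi/\sqrt p)$ has Hölder seminorm $\tilde O(\sqrt d)$ on each cell.

*Step 3: estimation of $I_2$.* By (2.14) and (2.15), $B_0[1]$ estimates $I_2+\int|\nu|_\Sigma^2$ with error $\tilde O(\sigma^2M^{-1/2})=\tilde O(\sigma N^{-1/2})$. It remains to estimate $\int|\nu|_\Sigma^2$.

Let $\mathcal E$ be spanned by the coordinate vectors indexed by $S_2$ and by the constant vector obtained from $\hat\psi$ by setting those coordinates to zero. Then $\dim\mathcal E\le d+1$. Put $K_2=\lfloor(dN^2)^{1/(4r+1)}\rfloor_2$. Choose an orthonormal basis $\{u_a\}$ of $\mathcal P_{K_2}+\operatorname{span}(\hat w)$ with $u_1$ proportional to $\hat w$. Let $P$ be the orthogonal projection, for the inner product $\int\langle\cdot,\cdot\rangle_\Sigma$, onto
$$\Big\{\sum_au_a(t)z_a:\ z_a\in\mathcal E_a\Big\},\qquad\mathcal E_1=\mathbb R^p,\quad\mathcal E_a=\mathcal E\ \ (a\ge2).$$

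Let $e$ equal $\hat\psi-\psi$ outside $S_2$ and zero on $S_2$. This vector is constant, and $|e|^2\lesssim p/N$. Write
$$\nu=\{h_0(\psi+e)-w\hat\psi\}-\hat we-(h_0-\hat w)e .$$
The term in braces takes values in $\mathcal E$. By (S) and (2.1), it lies within $\tilde O(\sqrt dK_2^{-r})$ of the range of $P$. Here $K_2\ge k$ if $d\ge1$, and the term is constant if $d=0$. The second term belongs to the range of $P$. For the third, $h_0=\{1+O(1/p)\}\sqrt p/|\psi|_\Sigma$ implies $\|h_0-\hat w\|_\infty\lesssim\sigma/\sqrt p$. Consequently,
$$0\le\int|\nu|_\Sigma^2-\int|P\nu|_\Sigma^2\lesssim dK_2^{-2r}+\sigma^2/N\lesssim Q+\sigma N^{-1/2}. \tag{2.16}$$

With $g_a=\int u_a\Sigma\nu$, we have $\int|P\nu|_\Sigma^2=\sum_ag_a^\top\Omega_{\mathcal E_a}g_a$. By (2.3), the vector $\hat g_a=c_pn_0^{-1}\sum_iu_a(T_i)\mathbf X_iD_i$ is unbiased for $g_a$. Use three new batches to compute $\hat g_a$, an independent copy $\hat g_a'$, and $\hat\Omega_{\mathcal E_a}$. Set
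$$\hat U=\sum_a\hat g_a^\top\hat\Omega_{\mathcal E_a}\hat g_a'.$$
Condition on the third batch. By (2.8), the mean of $\hat U$ differs from $\int|P\nu|_\Sigma^2$ by $\tilde O(\sigma^2n^{-1/2})$. This is $\tilde O(\sigma N^{-1/2})$ because $M\le n$.

By (2.6), the covariance of the stacked vector $(\hat g_a)_a$ has operator norm $\tilde O(1/N)$. Its mean has norm $\tilde O(\sigma)$. The block diagonal matrix with blocks $\hat\Omega_{\mathcal E_a}$ has bounded norm and rank at most $C(p+dK_2)$. Thus
$$\operatorname{Var}(\hat U)\lesssim\frac{\sigma^2}N+\frac{p+dK_2}{N^2}\lesssim\frac{\sigma^2}N+Q^2 .$$
By Chebyshev's inequality and (2.16), with probability tending to one, $\hat I_2=B_0[1]-\hat U$ satisfies
$$|\hat I_2-I_2|\lesssim\sigma N^{-1/2}+Q . \tag{2.17}$$
This holds for both links and completes the probit case.

*Step 4: estimation of $I_4$ for the logit link.* The logistic distribution has fourth cumulant $\kappa=2\pi^4/15$. The Gaussian part of $\xi$ does not contribute to its fourth cumulant. By (2.12),
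$$\int(m_4-3m_2^2)=\kappa\int\frac{x^4}{\cos^4\alpha}=\kappa I_4+\tilde O(N^{-1/2}). \tag{2.18}$$
Estimate $\int m_4$ by $B_4[1]$. Let $K_4=\lfloor M\rfloor_2$, and estimate $\|\Pi_{K_4}m_2\|_2^2$ by the inner product of two independent copies of $(B_2[v_a])_a$, using the basis of $\mathcal P_{K_4}$. We have $\|m_2\|_\infty\lesssim\sigma^2$. By (2.15) and the argument for (2.11), both errors are $\tilde O(\sigma^4M^{-1/2})$.

To bound the approximation error, write
$$m_2=x^2E\varepsilon^2+\Big(1+\frac{x^2E\varepsilon^2}p\Big)|z|_\Sigma^2,\qquad z=\frac{p\,\psi}{\langle\psi,w\hat\psi\rangle_\Sigma}-w\hat\psi .$$
Here $|z|_\Sigma=\sqrt p\tan\alpha\lesssim\sigma$. Rescale one of the $k$ cells to unit length. By (S) and $\sqrt dk^{-r}\lesssim\sigma$, the rescaled function $z/\sigma$ has supremum and Hölder seminorm $\tilde O(1)$. By interpolation, its intermediate derivatives are also $\tilde O(1)$. The same bounds then hold for $m_2/\sigma^2$. Since $k\le M^{1/(2r+1)}$ and $r>1/2$,
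$$\|m_2-\Pi_{K_4}m_2\|_2^2\lesssim\sigma^4(k/M)^{2r}\le\sigma^4M^{-4r^2/(2r+1)}\le\sigma^4M^{-1/2}.$$
Thus (2.18) yields an estimate of $I_4$ with error $\tilde O(\sigma^4M^{-1/2})=\tilde O(\sigma^3N^{-1/2})$. Use this estimate or (2.17) in Step 1, according to which bound is smaller. This proves (i).

*Proof of (ii).* Take $j\in\mathcal A$ and $\mathcal S'=\mathcal S$. We compare the prior with $\tau=1$ and $\vartheta'=0$ to a prior with $\tau=1+\Delta$, where $0<\Delta\le1$. The values of $\beta_j$ differ by $\Delta$. By Lemma 2.3, the lower bound $\Delta/2$ follows if the two laws in (2.10) have total variation distance $o(1)$.

We use the following consequence of Pinsker's inequality. The total variation distance between $N(0,\Gamma_1)$ and $N(0,\Gamma_2)$ is at most $C\|\Gamma_1-\Gamma_2\|_F/\lambda_{\min}(\Gamma_2)$, where $\|\cdot\|_F$ is the Frobenius norm.

*First construction.* Keep $\vartheta'=0$. By (2.9), both priors lie in $\mathcal M(\rho_n)$ and have $S_2=\mathcal S$, with probability tending to one. Given the design and the $\lambda_i$, the squared distance is $\tilde O(M\Delta^2/\sigma^4)=\tilde O(N\Delta^2/\sigma^2)$. For large $C'$ we may therefore take
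$$\Delta=\min\{1,\ \ell^{-C'}\sigma N^{-1/2}\}. \tag{2.19}$$
This proves the claim if $d=0$. It also proves the claim for the logit link if $\sigma\le\Lambda^2$, because then $R\lesssim\sigma N^{-1/2}$.

*Second construction.* Let $d\ge1$ and $\Delta\le\ell^{-C'}Q$. Put $v=(1-\tau^{-2})E\lambda^2$, so that $v\le C\Delta$. Under the second prior, set
$$\vartheta'_{j'}(t)=\sqrt{v/d}\,\sum_l\zeta'_{j'l}\,\omega(K_2t-l),\qquad j'\in\mathcal S,$$
with new standard normal variables. Since $Q$ is of order $dK_2^{-2r}$, these functions lie in $\mathcal H(r,o(1))$ w.o.p. for large $C'$. Their suprema are $\tilde O(N^{-2r/(4r+1)})$. By (2.9), the prior again lies in $\mathcal M(\rho_n)$ and has $S_2=\mathcal S$, with probability tending to one. It also satisfies the hypothesis of Lemma 2.3.

Let $\Gamma'$ be the covariance of $(\mathbf X_i^\top\vartheta'(T_i))_{i\in I}$ given the design. With $U_i=(X_{ij'})_{j'\in\mathcal S}$, its entries are
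$$\Gamma'_{ii'}=\frac vd\,U_i^\top U_{i'}\sum_l\omega(K_2T_i-l)\,\omega(K_2T_{i'}-l).$$
The sum equals one if $i=i'$. It is at most one in absolute value, and it vanishes if $|T_i-T_{i'}|>2/K_2$. Also $K_2\le\max(d,N)\le M$. Hence
$$E\big(\|\Gamma'-vI\|_F^2\mid W_1,\dots,W_n\big)\le\frac{Cv^2}d\Big(|I|+\frac{|I|^2}{K_2}\Big)\lesssim\frac{\Delta^2M^2}{dK_2}\lesssim\frac{\sigma^4\Delta^2}{Q^2}.$$
For large $C'$, we may therefore replace $\Gamma'$ by $vI$ at a cost $o(1)$ in total variation.

After this replacement, the $y_i$ are independent normal scale mixtures under both priors. Their random variances have the laws of $\Theta_0$ and $\Theta_1$, respectively, where
$$\Theta_u=\sigma_0^2+\lambda^2-u(1-\tau^{-2})(\lambda^2-E\lambda^2),\qquad0\le u\le1 .$$
For the probit link $\lambda=1$, so the two laws coincide. We may take $\Delta=\min\{1,\ell^{-C'}Q\}$. Together with (2.19), this proves the probit bound.

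For the logit link we may assume $\sigma>\Lambda^2$. Then $\Theta_u\in[\sigma_0^2,\sigma_0^2+\ell^2]\subset[\sigma_0^2,1.1\sigma_0^2]$. Write $f_\theta$ for the $N(0,\theta)$ density, and put $\pi_u=Ef_{\Theta_u}$. Since $\lambda^2-E\lambda^2$ has mean zero,
$$\partial_u\pi_u=-(1-\tau^{-2})\,E\Big[(\lambda^2-E\lambda^2)\big\{\partial_\theta f_\theta|_{\theta=\Theta_u}-\partial_\theta f_\theta|_{\theta=\sigma_0^2}\big\}\Big].$$
The mean value theorem gives $|\partial_u\pi_u|\le C\Delta\ell^4\sigma_0^{-4}f_{1.2\sigma_0^2}$. Also $\pi_u\ge cf_{\sigma_0^2}$. Therefore
$$\int(\sqrt{\pi_1}-\sqrt{\pi_0})^2\le\frac14\int_0^1\!\!\int\frac{(\partial_u\pi_u)^2}{\pi_u}\,dy\,du\lesssim\frac{\Delta^2}{\sigma^8}.$$
The squared Hellinger distance between the product laws is thus $\tilde O(M\Delta^2/\sigma^8)=\tilde O(N\Delta^2/\sigma^6)$. We may take
$$\Delta=\min\{1,\ \ell^{-C'}Q,\ \ell^{-C'}\sigma^3N^{-1/2}\}.$$
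Together with (2.19), this proves the logit bound. □

The proof shows why the links differ. Fine oscillations of the varying coefficients act as additional Gaussian noise. Under the probit link, this has the same effect as shrinking all coefficients. Under the logit link, it also changes the shape of the latent error, and the fourth cumulant detects the change.

## 3. Examples

We evaluate the rates under (A1)–(A4) for $p=\lfloor n^a\rfloor$ with $0<a<1$, omitting logarithmic factors. Statements about estimation refer to the class $\mathcal M(\rho_n)$.

**Example 1.** Let $d\ge1$ be fixed, as in the experiments of [22]. Then $Q=O(N^{-1/2})$, and both links have the following rates.

| Range | $N$ | Identifiable variation | Error for a constant coefficient |
|---|---|---|---|
| $a\le2/3$ | $n/\sqrt p$ | $(\sqrt p/n)^{2r/(4r+1)}$ | $p^{1/4}n^{-1/2}$ |
| $2/3<a<4/5$ | $n^2/p^2$ | $(p/n)^{4r/(4r+1)}$ | $p^{5/2}n^{-2}$ |
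| $4/5<a<1$ | $n^2/p^2$ | $(p/n)^{4r/(4r+1)}$ | bounded away from zero |

The last column also applies to ordinary logistic and probit regression, where $d=0$. In the middle range, their coefficients can be estimated consistently although the data are separated. In the last range, one can determine exactly which coefficients are constant, but cannot estimate their values uniformly consistently.

**Example 2.** Let $d=\lfloor p/4\rfloor$. Then $N\asymp n/\sqrt p$ for $a\le2r/(3r+1)$, and $N\asymp(n/p)^{(2r+1)/(r+1)}$ for larger $a$.

If $a<4r/(5r+1)$, both $Q$ and $\sigma N^{-1/2}$ decay polynomially. If $a>4r/(5r+1)$, both $Q$ and $\sigma^3N^{-1/2}$ grow polynomially. The consistency threshold is therefore $4r/(5r+1)$ for both links. Between this exponent and $4/5$, the constants can be estimated consistently when a bounded number of coefficients vary, but not when a quarter of them are allowed to vary.

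**Example 3.** Let $r=1$, $a=1/2$ and $d=\lfloor p/4\rfloor$. Then $N\asymp n^{3/4}$, $\sigma\asymp1$ and $Q\asymp n^{-3/10}$. The minimax error for a constant coefficient is $n^{-3/8}$ under the logit link and $n^{-3/10}$ under the probit link.

## 4. Conclusions

Under (A1)–(A4), we have found the minimax rates for identifying the structure of a binary GVCPLM and for estimating its constant coefficients when many effects are of order one. Both rates are governed by the effective sample size $N$. Identification needs only ratios of coefficients, and it remains possible for every dimension exponent below one. Estimation also needs the common scale, which is lost earlier and at a rate that can depend on the link.

The bounds match only up to powers of $\log n$. The procedures require $r$, $L$ and a bound $d$, and their finite sample performance has not been examined. The upper bounds rely on centered Gaussian covariates that are independent of the index, in a model without an intercept. Whether the same rates hold for other designs remains open.
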